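# Exact orders of convergence of iterative algorithms for subanalytic monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds give upper estimates for the convergence rate of algorithms for variational inequalities. We determine the actual sublinear rates for finite-dimensional monotone problems with subanalytic (for example, semialgebraic) data. We consider algorithms of hybrid proximal extragradient type, with stepsizes bounded above and away from zero. Every nonterminating sequence either converges at least linearly, or its distance to the limit is bounded above and below by multiples of $k^{-1/(b-1)}$, where $b>1$ is rational. The number $b$ is the error bound exponent in any direction along which the sequence approaches its limit. Sequences with the same limit and different exponents arrive at right or obtuse angles. Hence at most $2n$ exponents occur at a solution in $\mathbb R^n$, over all these algorithms and all starting points, and this bound is attained. At an interior solution of a problem with an analytic mapping, the exponents are odd integers determined by the Taylor series, and they correspond to mutually orthogonal subspaces. In that case every algorithm of the class with a continuous iteration map realizes each of the corresponding sublinear rates.

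**Key words.** Variational inequality, directional error bound, exact rate of convergence, subanalytic set

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and monotone on $C$. The variational inequality problem asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. With $N_C$ the normal cone mapping, this is the case $A=F+N_C$ of the inclusion
$$0\in A(x).$$
Throughout, **$A$ is maximal monotone, its graph is subanalytic, and $S=A^{-1}(0)$ is nonempty.** The graph of $F+N_C$ is subanalytic whenever $C$ and the graph of $F$ are. This covers polynomial and analytic mappings on polyhedra, second-order cones and spectrahedra.

We describe algorithms by the hybrid proximal extragradient conditions of Solodov and Svaiter [19]. Fix $\sigma\in[0,1)$ and $0<\underline\eta\le\bar\eta$. A sequence $\{x^k\}$ is *admissible* if there are $y^k,v^k\in\mathbb R^n$, $\varepsilon_k\ge0$ and $\eta_k\in[\underline\eta,\bar\eta]$ such that
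$$x^{k+1}=x^k-\eta_kv^k,\qquad \langle v^k-w,y^k-z\rangle\ge-\varepsilon_k\quad\forall\,(z,w)\in\operatorname{gph}A,\tag{1}$$
$$\|x^{k+1}-y^k\|^2+2\eta_k\varepsilon_k\le\sigma^2\|x^k-y^k\|^2.\tag{2}$$
The extragradient, proximal point, modified projection and Douglas–Rachford methods generate such sequences (Section 5).

Put $J=(I+A)^{-1}$ and $G=I-J$. We use $\|G(x)\|$ as the residual. If $F$ is $L$-Lipschitz, it is within a factor $1+L$ of the natural residual $\|x-p\|$, where $p=P_C[x-F(x)]$. This follows from $J(x)=P_C[x-F(J(x))]$ and $p=J(x-F(x)+F(p))$.

Suppose that the error bound
$$\|G(x)\|\ge c\operatorname{dist}(x,S)^{\bar\beta}\tag{3}$$
holds near the limit of the iterates. For $\bar\beta=1$ it yields linear convergence [22]. For $\bar\beta>1$, the unified analysis of Solodov [18], which extends the work of Luo [13] on optimization, yields
$$\operatorname{dist}(x^k,S)=O\big(k^{-1/(2(\bar\beta-1))}\big).\tag{4}$$
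Related estimates are known for proximal and averaged iterations [11,5,12]. They do not say how fast a given sequence actually converges, or even whether it has a definite order.

We answer these questions by resolving (3) according to direction. At a solution $x^*$, each unit vector $e$ has an error bound exponent $\beta(e)$, and the function $\beta$ takes finitely many values. Theorem 1 shows that $\beta$ has one value $b$ on all limiting directions of a nonterminating admissible sequence converging to $x^*$. If $b=1$, convergence is at least linear. Otherwise
$$\|x^k-x^*\|\asymp k^{-1/(b-1)},\qquad \min_{j\le k}\|G(x^j)\|\asymp k^{-b/(b-1)}.$$
Here $\asymp$ means that the ratio of the two sides eventually lies between positive constants. In particular, logarithmic corrections and oscillation between different powers cannot occur. At most $2n$ values of $b$ occur at $x^*$. For analytic $F$ and $x^*\in\operatorname{int}C$, Theorem 2 lists the sublinear rates explicitly and shows that all of them are attained.

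The closest earlier results need more structure. Upper estimates with exponent $1/(\bar\beta-1)$ are familiar from Łojasiewicz arguments in optimization [1]. They also hold under the growth condition $\langle w,x-P_S[x]\rangle\ge c\operatorname{dist}(x,S)^{\bar\beta+1}$ for $w\in A(x)$; see [8]. Exact rates have been computed for special classes of proximal and feasibility problems [2,16]. Kurdyka, Mostowski and Parusiński [10] attach to each trajectory of an analytic gradient field one of finitely many rational exponents. Theorem 1 is a counterpart of that fact for nonsmooth problems that have no objective function. The subspaces in Theorem 2 extend to monotone mappings those found by Schulz [17] for convex functions of finite type.

Section 2 proves the residual estimate that replaces descent of an objective function. Section 3 develops directional error bounds. Section 4 contains the main theorems and examples showing their sharpness, and Section 5 treats specific algorithms.

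## 2. Residual estimate

In Sections 2–4 we fix $x^*\in S$ and translate so that $x^*=0$. Unless a particular sequence has been fixed, constants depend only on $A,x^*,\sigma,\underline\eta,\bar\eta$. The letter $c$ denotes a positive constant that may change from line to line.

The maps $J$ and $G$ are firmly nonexpansive and vanish at $0$. The restriction of $G$ to the closed unit ball is globally subanalytic, or *definable* for short, because its graph is a linear image of a bounded subanalytic part of $\operatorname{gph}A$. We use the following standard facts [4,7,14].

- **(O1)** First-order formulas in definable sets define definable sets. A definable family of nonempty sets has a definable selection.
- **(O2)** If $f(\lambda,t)$ is definable and $t$ is scalar, the domain of $f(\lambda,\cdot)$ splits into finitely many points and open intervals, on each of which the function is continuous, monotone and of constant sign. The number of pieces is bounded independently of $\lambda$.
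- **(O3)** For such an $f$, defined for small $t>0$, there is a finite set $Q\subset\mathbb Q$ with the following property. For each $\lambda$, either $f(\lambda,t)=0$ for all small $t$, or $f(\lambda,t)/t^a$ has a finite nonzero limit as $t\downarrow0$ for some $a\in Q$. The same holds as $t\to\infty$.
- **(O4)** If $f$ is bounded and definable on $(0,t_0)$, then $f(\tau^l)$ extends analytically to $\tau=0$ for some integer $l\ge1$.

For an admissible sequence put $s_k=\|x^k-y^k\|$ and $c_1=1-\sigma^2$. By (2), $\|x^{k+1}-x^k\|\le2s_k$.

**Lemma 1.** *There is $\kappa$ such that every admissible sequence satisfies*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-c_1s_k^2\quad(z\in S),\qquad \|G(x^k)\|\le\kappa s_k,\tag{5}$$
$$\|x^{k+N}-x\|\le\|x^k-x\|+\kappa N\|G(x)\|\quad(x\in\mathbb R^n,\ N\ge0).\tag{6}$$
*The sequence converges to some $\bar x\in S$, and $\|x^k-\bar x\|\le2\operatorname{dist}(x^k,S)$.*

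*Proof.* Expanding squares and using (1) and (2) gives, for $(z,w)\in\operatorname{gph}A$,
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\eta_k\langle w,y^k-z\rangle-c_1s_k^2.$$
The case $w=0$ is the first part of (5). Since $\|y^k-z\|\le\|x^k-z\|+s_k$, the right side is at most $(\|x^k-z\|+\bar\eta c_1^{-1/2}\|w\|)^2$. Taking $(z,w)=(J(x),G(x))$ and iterating gives (6).

Next, (1) with $(z,w)=(J(x^k),G(x^k))$ gives
$$\|w\|^2\le\varepsilon_k+\|w\|(\|v^k\|+s_k)+\|v^k\|s_k.$$
As $\|v^k\|\le2s_k/\underline\eta$ and $\varepsilon_k\le s_k^2/\underline\eta$, the second part of (5) follows.

By (5), the sequence is Fejér monotone with respect to $S$ and its cluster points lie in $S$, so it converges. Finally, $\|\bar x-z\|\le\|x^k-z\|$ for all $z\in S$, which gives the last assertion. ∎

The rest of this section proves the following estimate.

**Proposition 1.** *There is $M$ such that every admissible sequence with $\|x^i\|\le1$ satisfies, for all $N\ge1$,*
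$$\sum_{j\ge i+N}s_j^2\le\frac{M\|x^i\|^2}{N},\qquad \min_{i+N\le j\le i+2N}\|G(x^j)\|\le\frac{M\|x^i\|}{N}.\tag{7}$$

Bénilan and Crandall [3] proved a $1/t$ estimate of this kind for flows of homogeneous operators of degree different from one. Without homogeneity, the obstacle is slow rotation with little damping. We detect it by triples of points. Put
$$q(x,x')=\langle G(x)-G(x'),x-x'\rangle\ge\|G(x)-G(x')\|^2,\qquad \delta=\frac1{3000(n+1)^2}.$$
Let $0<s\le r\le1$ and $h\ge1$. A triple $\xi=(\xi_0,\xi_1,\xi_2)$, with $g_i=G(\xi_i)$, has *type $(r,s,h)$* if
$$\|\xi_i\|\le r,\quad\|g_i\|\le s,\quad\|\xi_i-\xi_0\|\le hs\quad(i=0,1,2),\qquad|\langle g_1-g_0,\xi_2-\xi_0\rangle|\ge\delta hs^2.$$
Its *shape* is the bounded vector
$$\omega=(\omega_1,\omega_2)=\Big(\frac{\xi_2-\xi_0}{hs},\frac{g_2-g_0}{s}\Big).$$
Let $q(\xi)=\sum_{i<j}q(\xi_i,\xi_j)$, so that $q(\xi)\ge\|g_1-g_0\|^2\ge\delta^2s^2$. Let $\psi(r,s,h)$ be the maximum of $h^2s^2/q(\xi)$ over triples of type $(r,s,h)$, or $0$ if there are none. The function $\psi$ is definable, and
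$$\psi\le h^2/\delta^2,\qquad \psi>0\ \Rightarrow\ h\le4r/(\delta s).\tag{8}$$

The next lemma is in the spirit of Korn's inequality: monotonicity prevents the speed of a rotation from changing without damping.

**Lemma 2.** *Let $\xi(t)$, $h\le t\le2h$, be a continuous curve of triples of type $(r(t),s(t),t)$, with $s(t)\ge s_0>0$. Suppose that the curves $\xi$ and $g=(g_0,g_1,g_2)$ have finite lengths $\ell$ and $\ell'$, and that the curve of shapes has length at most $\delta/12$. Then $\bar q=\max_tq(\xi(t))$ satisfies*
$$h^2s_0^2/\bar q\le c\,(h+\ell\ell'/s_0^2),$$
*where $c$ depends only on $\delta$.*

*Proof.* Take $t\le t'$ and mark values at $t'$ by primes. Put $a_{ij}=q(\xi_i,\xi_j')\ge0$ and $d=\|\xi'-\xi\|\,\|g'-g\|$. The identity
$$a_{ij}+a_{ji}=q(\xi_i,\xi_j)+q(\xi_i',\xi_j')+\langle g_i'-g_i,\xi_j'-\xi_j\rangle+\langle g_j'-g_j,\xi_i'-\xi_i\rangle$$
shows that $0\le a_{ij}\le2\bar q+2d$. Therefore
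$$\Gamma(t,t'):=\langle\xi_1-\xi_0,g_2'-g_0'\rangle+\langle g_1-g_0,\xi_2'-\xi_0'\rangle=a_{10}+a_{02}-a_{12}-a_{00}$$
satisfies $|\Gamma(t,t')|\le4\bar q+4d$. On the other hand,
$$\frac{\Gamma(t,t')}{ss'}-\frac{\Gamma(t,t)}{s^2}=\frac{\langle\xi_1-\xi_0,\omega_2'-\omega_2\rangle}{s}+t'\frac{\langle g_1-g_0,\omega_1'-\omega_1\rangle}{s}+(t'-t)\frac{\langle g_1-g_0,\omega_1\rangle}{s}.$$
The last term has modulus at least $\delta(t'-t)$. Hence
$$\delta(t'-t)\le6h\|\omega'-\omega\|+(8\bar q+4d)/s_0^2.$$
Divide $[h,2h]$ into $m$ intervals on each of which $\xi$ has length $\ell/m$, and sum. This gives
$$\delta hs_0^2/2\le8m\bar q+4\ell\ell'/m.$$
With $m=1+\lfloor16\ell\ell'/(\delta hs_0^2)\rfloor$ we get $\bar q\ge\delta hs_0^2/(32m)$, which proves the claim. ∎

Call $h$ *dyadic* if $h\in\{1,2,4,\dots\}$.

**Lemma 3.** *For $0<s\le r\le1$, we have $\sum_{h\text{ dyadic}}\psi(r,s,h)\le cr/s$.*

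*Proof.* We first bound a single term. The definable function $\Psi(t)=\sup_{r,s}(s/r)\psi(r,s,t)$ is at most $4t/\delta^3$ by (8). If it is unbounded, then it tends to infinity by (O2). By (O1) we can then choose definably $r(t)$, $s(t)$ and a triple $\xi(t)$ of type $(r(t),s(t),t)$ such that
$$\frac{t^2s(t)^3}{r(t)\,q(\xi(t))}\to\infty.\tag{9}$$
For large $t$, all coordinates of $\xi,g,\omega$ are continuous and monotone. By (O3), $r(t)$ and $s(t)$ vary by bounded factors on $[h,2h]$. On this interval the length of $\omega$ therefore tends to zero as $h\to\infty$, while $\ell=O(r(h))$ and $\ell'=O(s(h))$. Lemma 2 and (8) give $t\in[h,2h]$ with $t^2s(t)^2/q(\xi(t))=O(r(t)/s(t))$, contradicting (9). Thus $\psi\le cr/s$.

Now choose a maximizing triple definably in $(r,s,t)$ wherever $\psi>0$, and fix $(r,s)$. By (O2), a bounded number of points cut $[1,\infty)$ into intervals of two kinds. On the first kind $\psi=0$. On the second, $\psi>0$, and $\psi$ and all coordinates of $\xi,g,\omega$ are continuous and monotone. The total lengths of $\xi,g,\omega$ over the latter intervals are at most $cr$, $cs$ and $c$, respectively.

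Consequently, for all but a bounded number of dyadic $h$ with $\psi(r,s,h)>0$, the interval $[h/2,2h]$ lies in one piece and $\omega$ has length at most $\delta/12$ on it. Each exceptional $h$ contributes at most $cr/s$. For any other $h$, the value $\psi(r,s,h)$ is the minimum of $\psi(r,s,\cdot)$ on one of $[h/2,h]$ and $[h,2h]$. Lemma 2 gives
$$\psi(r,s,h)\le c(h+\ell_h/s),$$
where $\ell_h$ is the length of $\xi$ on $[h/2,2h]$. Since $\sum\ell_h\le cr$, and $\sum h\le cr/s$ by (8), the lemma follows. ∎

**Lemma 4.** *For $\|x\|\le1$ and $k\ge0$, we have $\|G(J^k(x))\|\le c\|x\|/(k+1)$.*

*Proof.* Let $r=\|x\|>0$, $p^k=J^k(x)$ and $g^k=G(p^k)=p^k-p^{k+1}$. Both $\|p^k\|$ and $\|g^k\|$ are nonincreasing and at most $r$. It suffices to show, for $0<s\le r$, that the number $N$ of indices with $s/2<\|g^k\|\le s$ is at most $cr/s$. Summing over $s=r,r/2,r/4,\dots$ then proves the lemma. Renumber so that these indices are $0,\dots,N-1$.

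Put $q_{jl}=q(p^j,p^l)$. Firm nonexpansiveness gives $q_{jl}\le\|p^j-p^l\|^2-\|p^{j+1}-p^{l+1}\|^2$, so $\sum_{j\ge0}q_{j,j+m}\le m^2s^2$. Write $\psi_h=\psi(r,s,h)$ and define
$$f(j)=\sum_{h\text{ dyadic}}\frac{\psi_h}{h^2s^2}\sum_{l\ge0,\ 0<|l-j|\le h}\frac{q_{jl}}{|l-j|}.$$
By Lemma 3, $\sum_jf(j)\le2\sum_h\psi_h\le cr/s$. We finish by showing that $\sum_jf(j)>\delta N$.

Suppose not. Then some $k<N$ satisfies
$$\sum_{i=0}^{m-1}f(k+i)\le\delta m\quad\text{for all }m\ge1.\tag{10}$$
Otherwise $\{0,\dots,N-1\}$ could be covered by consecutive disjoint blocks on each of which $f$ has mean greater than $\delta$.

For dyadic $h$ and $0\le i,l\le h$,
$$\frac{|\langle g^{k+i}-g^k,p^k-p^{k+l}\rangle|}{hs^2}\le\delta+\frac{2\psi_h}{h^2s^2}\big(q_{k,k+i}+q_{k,k+l}+q_{k+i,k+l}\big).\tag{11}$$
Indeed, the left side is at most $2$, and if it exceeds $\delta$, then $(p^k,p^{k+i},p^{k+l})$ has type $(r,s,h)$. For $1\le m\le h$, average (11) over $0\le i<m$ and $1\le l\le h$. By (10), the mean of the left side is at most
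$$\delta+4f(k)+\frac2m\sum_{i<m}f(k+i)\le7\delta.$$

Define
$$u_m=\frac{p^k-p^{k+m}}{ms}=\frac1{ms}\sum_{i<m}g^{k+i},\qquad U_h=\sum_{l=1}^h\frac{2l}{h(h+1)}u_l,\qquad\gamma_h=\langle u_1,U_h\rangle.$$
The averaged inequality at scale $2h$ gives $|\langle u_m-u_1,U_h\rangle|\le56\delta$ for $m\le2h$. Taking convex combinations,
$$|\langle U_{h'},U_h\rangle-\gamma_h|\le56\delta\quad\text{for dyadic }h'\le2h.$$
In particular $|\gamma_h-\gamma_{2h}|\le112\delta$. Also $\gamma_1>1/4$, and $\gamma_h\to0$ because the orbit is bounded.

Let $\tau=1/(4n+4)$. For $j=1,\dots,n+1$, let $h_j$ be the first dyadic $h$ with $\gamma_h\le j\tau$. Then $h_1\ge\dots\ge h_{n+1}$, and
$$|\langle U_{h_i},U_{h_j}\rangle-\tau\min\{i,j\}|\le168\delta.$$
The matrix $(\min\{i,j\})$ is positive definite. Its inverse is tridiagonal with absolute row sums at most $4$, so its own eigenvalues are at least $1/4$. Since $168\delta(n+1)<\tau/4$, the $n+1$ vectors $U_{h_j}\in\mathbb R^n$ have a positive definite Gram matrix. This is impossible. ∎

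*Proof of Proposition 1.* We may take $i=0$. Put $r=\|x^0\|$ and $D_k=\sum_{j\ge k}s_j^2$. We compare $\{x^k\}$ with $p^j=J^j(x^0)$, as in the theory of difference schemes [9], but retain the dissipation terms.

Let $t_k=\sum_{j<k}\eta_j$. Let $x(t)$ and $p(t)$ be the piecewise affine curves with $x(t_k)=x^k$ and $p(j)=p^j$. Put $w(t)=-\dot p(t)$ and $\theta(t)=\lceil t\rceil-t$, so that $w\in A(p-\theta w)$. For almost all $t\in(t_k,t_{k+1})$, condition (1) and $\|x(t)-y^k\|\le s_k$ give
$$\begin{aligned}\frac12\frac d{dt}\|x-p\|^2&\le\varepsilon_k-\langle v^k-w,\;x-y^k-\theta w\rangle\\&\le\varepsilon_k+\frac12\frac d{dt}\|x-y^k\|^2-\theta\|w\|^2+cs_k\|w\|.\end{aligned}$$
By (2), the first two terms in the last line integrate over $(t_k,t_{k+1})$ to at most $-c_1s_k^2/2$. Since $w$ is constant between integers, $\int_0^t2\theta\|w\|^2\ge\int_0^t\|w\|^2$. With $X=D_0-D_N$ and $Y=\int_0^{t_N}\|w\|^2$, we obtain
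$$\|x^N-p(t_N)\|^2+c_1X+Y\le c\sqrt{XY}.$$
Hence $X\le cY$ and $\|x^N-p(t_N)\|^2\le cX$.

Define $\mathcal E(x)=\sum_{j\ge0}\|G(J^j(x))\|^2$. The inequality $X\le cY$, applied to a tail of the sequence, gives $D_k\le c\,\mathcal E(x^k)$. The function $\sqrt{\mathcal E}$ is $1$-Lipschitz, because
$$\sum_j\|G(J^j(x))-G(J^j(x'))\|^2\le\|x-x'\|^2.$$
For $j=\lfloor t_N\rfloor$, Lemma 4 gives $\|p(t_N)-p^j\|^2\le\mathcal E(p^j)\le cr^2/N$. Combining these facts,
$$D_N\le c\,\mathcal E(x^N)\le c(D_0-D_N)+cr^2/N.$$
Rearranging, and applying this to tails, we find $\vartheta\in(0,1)$ such that
$$D_{k+N}\le\vartheta D_k+cr^2/N\qquad(k\ge0,\ N\ge1).$$

Fix $\lambda\in(\vartheta,1)$. We prove $D_m\le M'r^2/(m+1)$ by induction. For $m+1<2/(1-\lambda)$ it follows from $D_0\le r^2/c_1$. For larger $m$, take $k=\lceil\lambda(m+1)\rceil-1$ and $N=m-k\ge(1-\lambda)(m+1)/2$. Then
$$(m+1)D_m\le\Big(\frac\vartheta\lambda M'+\frac{2c}{1-\lambda}\Big)r^2\le M'r^2$$
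if $M'$ is large enough. This proves the first part of (7). The second follows from it and (5). ∎

## 3. Directional error bounds

For a unit vector $e$, $\varepsilon\in(0,1)$ and $0<r\le1/2$, let
$$\varphi(e,\varepsilon,r)=\min\{\|G(x)\|:\|x-re\|\le\varepsilon r\}.$$
By (O3), either $\varphi\asymp r^{b(e,\varepsilon)}$ as $r\downarrow0$, with $b(e,\varepsilon)$ in a fixed finite set of rationals, or $\varphi=0$ for all small $r$. In the latter case put $b(e,\varepsilon)=\infty$. The exponent is at least $1$ and is nondecreasing in $\varepsilon$. Thus it has a constant value for small $\varepsilon$,
$$\beta(e)=\min_\varepsilon b(e,\varepsilon),$$
which we call the *error bound exponent in direction $e$*. It depends only on $A$ and $x^*$. For $1\le b\le\infty$ put
$$\Sigma_b=\{e:\beta(e)\ge b\},\qquad K_b=\{0\}\cup\{te:t>0,\ e\in\Sigma_b\}.$$
Since $S$ is convex, $S\subset K_\infty$.

**Lemma 5.**

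(a) *If $0\ne x_j\to0$, $x_j/\|x_j\|\to e$ and $\beta(e)<\infty$, then $\liminf\|G(x_j)\|/\|x_j\|^{\beta(e)}>0$. Consequently, given $b<\infty$ and $W,\varepsilon>0$, every sufficiently small $x\ne0$ with $\|G(x)\|\le W\|x\|^b$ has its direction within $\varepsilon$ of a point of $\Sigma_b$.*

(b) *Given $b<\infty$ and $\varepsilon\in(0,1)$, there are $W,r_0>0$ with $\varphi(e,\varepsilon,r)\le Wr^b$ for all $e\in\Sigma_b$ and $r\le r_0$.*

(c) *Let $1\le b'<b\le\infty$ and $u\in K_b$. As $r\downarrow0$,*
$$\|x^{k+N}-ru\|\le\|x^k-ru\|+o(r),$$
*uniformly over admissible sequences, indices $k$, and $0\le N\le2\lceil r^{1-b'}\rceil$.*

(d) *Each cone $K_b$ is convex.*

*Proof.* The first assertion of (a) follows from the definition, and the second from compactness of the sphere. For (b), apply the definition with $\varepsilon/2$ at the points of a finite $\varepsilon/2$-net in $\Sigma_b$.

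For (c), fix $\varepsilon>0$. There are points $x(r)$ with $\|x(r)-ru\|\le\varepsilon r$ and $\|G(x(r))\|=o(r^{b'})$. By (6), the inequality holds with error $2\varepsilon r+o(r)$, and $\varepsilon$ is arbitrary.

For (d), we may assume $b>1$. Let $u_1,u_2\in K_b$ and $u=(u_1+u_2)/2\ne0$. For $1<b'<b$ put $p(r)=J^N(ru)$, where $N=\lceil r^{1-b'}\rceil$. Orbits of $J$ are admissible with $\sigma=0$ and $\eta_k=1$. So (c) gives $\|p(r)-ru_i\|\le r\|u-u_i\|+o(r)$ for $i=1,2$, and the parallelogram law gives $p(r)=ru+o(r)$. By Lemma 4, $\|G(p(r))\|=O(r^{b'})$. Thus $\beta(u/\|u\|)\ge b'$ by (a). Let $b'\uparrow b$. ∎

The exponent $\beta(e)$ takes into account curved approaches to the solution. For analytic monotone mappings it can nevertheless be computed on a straight line.

**Proposition 2.** *Suppose that $A$ coincides near $0$ with a real-analytic mapping $F$. Let $\nu(e)$ be the order of vanishing of $t\mapsto\langle F(te),e\rangle$ at $t=0$. Then*
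$$\beta(e)=1\ \text{ if }F'(0)e\ne0,\qquad\beta(e)=\nu(e)\in\{3,5,7,\dots,\infty\}\ \text{ if }F'(0)e=0.$$
*In particular, every $K_b$ is a linear subspace.*

*Proof.* Near $0$ we have $\|G(x)\|\le\|F(x)\|\le c\|G(x)\|$, so we may compute $\beta$ with $F$ in place of $G$. The case $F'(0)e\ne0$ is immediate. Let $F'(0)e=0$ and $\nu=\nu(e)$. The functions $\chi_u(t)=\langle F(tu),u\rangle$ are nondecreasing, so $\nu$ is infinite, or odd and at least $3$.

If $\nu<\infty$, then $\chi_u^{(\nu)}(t)\ge c$ for $(t,u)$ near $(0,e)$. The $\nu$-th forward difference of $\chi_u$ at $0$ with step $r/\nu$ is therefore at least $c(r/\nu)^\nu$. By monotonicity it is at most $2^\nu\chi_u(r)$. Hence $\|F(ru)\|\ge cr^\nu$ for $u$ near $e$, and $\beta(e)\le\nu$.

For the reverse inequality, suppose that $\beta(e)<b<\nu$ for some rational $b$. Put
$$y(r)=(I+r^{1-b}A)^{-1}(re),\qquad d(r)=y(r)-re.$$
Then $\|y\|\le r$ and $F(y)=-r^{b-1}d=O(r^b)$. Since $b>\beta(e)$, there is $\varepsilon>0$ with $\|d\|\ge\varepsilon r$ for small $r$. Thus
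$$\langle F(re+d),d\rangle\le-\varepsilon^2r^{b+1}.\tag{12}$$
The curve $d$ is definable for small $r$. By (O4), it is analytic in $\tau$ after a substitution $r=\tau^l$. Consider
$$H(\tau;t_1,t_2)=\big(\langle F(t_1re+t_2d),re\rangle,\ \langle F(t_1re+t_2d),d\rangle\big).$$
Its Taylor coefficients in $\tau$ are polynomials in $(t_1,t_2)$. By (12), $H=\tau^m(P+O(\tau))$ locally uniformly, where $P=(P_1,P_2)$ is a nonzero polynomial map, $m\le l(b+1)$, and $P_2(1,1)\le0$.

The map $P$ is monotone on $\mathbb R^2$, because on each ball it is a limit of monotone maps. It satisfies $P(0)=0$, and $\partial_1P(0)=0$ because $F'(0)e=0$. Moreover $P_1(t_1,0)=0$, since $H_1(\tau;t_1,0)=o(r^{b+1})$.

On the line $t_2=0$, the nonnegative function $\partial_1P_1$ vanishes, so $\partial_2\partial_1P_1=0$ there. The symmetric part of $P'$ is positive semidefinite and has a zero diagonal entry on this line. Hence $\partial_2P_1+\partial_1P_2=0$ on the line, and differentiation along it gives $\partial_1^2P_2=0$. It follows that $P$ vanishes on the whole line.

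Monotonicity between an arbitrary point and the points $(t,0)$, with $t\to\pm\infty$, now gives $P_1\equiv0$. Positive semidefiniteness then gives $\partial_1P_2\equiv0$. So $P_2$ is a nondecreasing polynomial in $t_2$ that vanishes at $0$ and is nonpositive at $1$. Thus $P=0$, a contradiction.

Finally, the formula gives $\beta(-e)=\beta(e)$, and a symmetric convex cone is a subspace. ∎

## 4. Exact convergence rates

The lower estimate rests on a trapping property. Once a sequence close to the solution comes near a slow direction, it cannot later converge at a faster rate.

**Lemma 6.** *Let $1<b<\infty$. There is $r_0>0$ with the following property. If an admissible sequence has an iterate with $0<\|x^i\|\le r_0$ whose direction is within $1/20$ of a point of $\Sigma_b$, then*
$$\liminf_{k\to\infty}k^{1/(b-1)}\|x^k\|>0.$$

*Proof.* Call an index with this property *slow*. Let $i$ be slow and $r=\|x^i\|$. By Lemma 5(b), there is $x$ with $\|x-x^i\|\le r/10$ and $\|G(x)\|\le Wr^b$. Put $N=\lfloor r^{1-b}/(10\kappa W)\rfloor$. For small $r_0$ we have $N\ge cr^{1-b}\ge1$. By (6), $\|x^j-x\|\le3r/10$, and hence $\|x^j\|\ge r/2$, for $i\le j\le i+2N$.

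By (7), some $j\in[i+N,i+2N]$ satisfies
$$\|G(x^j)\|\le Mr/N\le W'\|x^j\|^b.$$
The constant $W'$ does not change when $r_0$ is decreased. By Lemma 5(a), we can therefore choose $r_0$ so that $j$ is slow too.

We obtain slow indices $i_0<i_1<\cdots$ with
$$i_{l+1}-i_l\ge c\|x^{i_l}\|^{1-b},\qquad\|x^{i_{l+1}}\|\ge\tfrac12\|x^{i_l}\|.$$
For $i_{l+1}\le k\le i_{l+2}$, this gives $\|x^k\|\ge\frac14\|x^{i_l}\|\ge\frac14(c/k)^{1/(b-1)}$. ∎

**Theorem 1.** *Let $A$ be maximal monotone on $\mathbb R^n$ with subanalytic graph. Let $\{x^k\}$ be an admissible sequence with limit $x^*\in S$ and $x^k\ne x^*$ for all $k$. Let $\Omega$ be the set of cluster points of $(x^k-x^*)/\|x^k-x^*\|$.*

(a) *The exponent $\beta$ has a single finite rational value $b\ge1$ on $\Omega$, called the index of the sequence. If (3) holds near $x^*$, then $b\le\bar\beta$.*

(b) *If $b=1$, then $\limsup\|x^{k+1}-x^*\|/\|x^k-x^*\|<1$.*

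(c) *If $b>1$, then*
$$\|x^k-x^*\|\asymp\operatorname{dist}(x^k,S)\asymp\sum_{j\ge k}\|x^{j+1}-x^j\|\asymp k^{-1/(b-1)},$$
$$\min_{j\le k}\|G(x^j)\|\asymp k^{-b/(b-1)}.$$

(d) *If $e\in\Omega$ and $u$ is a unit vector with $\beta(u)>b$, then $\langle e,u\rangle\le0$.*

(e) *At most $2n$ indices occur among all such sequences with limit $x^*$, over all choices of $\sigma,\underline\eta,\bar\eta$.*

*Proof.* Take $x^*=0$, put $r_k=\|x^k\|$, and define $b=\max_\Omega\beta$.

Let $e\in\Omega$. Along a subsequence, $x^k=r_ke+o(r_k)$. Since $\operatorname{dist}(x^k,S)\ge r_k/2$, the ball of radius $r_k/4$ about $r_ke$ is then eventually at distance at least $r_k/5$ from $S$. So $\varphi(e,1/4,r_k)>0$, and under (3) this number is at least $cr_k^{\bar\beta}$. Hence $b<\infty$, and $b\le\bar\beta$ under (3). By Lemma 5(a) and a subsequence argument,
$$\|G(x^k)\|\ge cr_k^b\quad\text{for all large }k.\tag{13}$$
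If $b=1$, then $\beta=1$ on $\Omega$, and (5) and (13) give (b).

Suppose that $b>1$, and let $\mu=1/(b-1)$. Applying (7) with $i=N=k$, and then (13), gives $r_{3k}^b\le cr_k/k$. Since $\mu b=\mu+1$, the numbers $a_k=k^\mu r_k$ satisfy $a_{3k}\le(ca_k)^{1/b}$. They are therefore bounded along a progression $3^lk_0$. As $r_k$ is nonincreasing, $r_k=O(k^{-\mu})$. Because $\Omega$ meets $\Sigma_b$, Lemma 6 gives the matching lower bound. Thus $r_k\asymp k^{-\mu}$.

Now (7) yields
$$\sum_{j\ge k}s_j^2=O(k^{-2\mu-1}).\tag{14}$$
The Cauchy–Schwarz inequality on the blocks $[2^lk,2^{l+1}k)$ bounds the remaining length of the sequence by $O(k^{-\mu})$. That length is also at least $r_k$. The residual estimate follows from (7) and (13), since no iterate lies in $S$. Together with Lemma 1, this proves (c).

To complete (a), fix $e\in\Omega$ and $\tau\in(0,1)$. By (14), for large $k$ some $j\in[k,k+\tau k]$ satisfies
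$$\|G(x^j)\|\le c\tau^{-1/2}r_k^b,\qquad\|x^j-x^k\|\le c\tau^{1/2}r_k,$$
with $c$ independent of $\tau$. Given $\varepsilon$, choose $\tau$ with $c\tau^{1/2}<\varepsilon$. Then $\varphi(e,\varepsilon,r_k)=O(r_k^b)$ along a subsequence. Hence $\beta(e)\ge b$.

For (d), choose $b<b'<\beta(u)$ and put $N_k=\lceil r_k^{1-b'}\rceil$. If $b=1$, then $N_k\to\infty$. If $b>1$, then $N_k/k\to\infty$. By (b) or (c), $r_{k+N_k}=o(r_k)$. Apply Lemma 5(c) to $\Lambda u$, where $\Lambda>0$, with $r=r_k$. Dividing by $r_k$ and passing to the limit along a subsequence gives
$$\Lambda\le\|e-\Lambda u\|.$$
Thus $\langle e,u\rangle\le1/(2\Lambda)$. Let $\Lambda\to\infty$.

For (e), choose one limiting direction for each index that occurs. By (a) and (d), these vectors have pairwise nonpositive inner products. It is classical that $\mathbb R^n$ contains at most $2n$ such nonzero vectors. Indeed, remove one vector and its negative multiple, if present. The projections of the others onto its orthogonal complement are nonzero and again have nonpositive inner products, so induction applies. ∎

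**Corollary 1.** *Suppose that $S=\{x^*\}$. Then $b^*=\max_e\beta(e)$ is the least exponent for which (3) holds near $x^*$. If $b^*>1$, there is an open set of starting points, with $x^*$ in its closure, from which every admissible sequence satisfies $\|x^k-x^*\|\asymp k^{-1/(b^*-1)}$.*

*Proof.* All values of $\beta$ are finite, since $G$ has no other zero. Lemma 5(a) and compactness give (3) with exponent $b^*$, and the definition of $\beta$ excludes a smaller one. Lemma 6 with $i=0$ gives the open set and the lower estimate. Theorem 1 gives the upper estimate. ∎

For analytic equations we can identify every sublinear rate that occurs.

**Theorem 2.** *Suppose, in addition to the standing assumptions, that $A$ coincides near $x^*\in S$ with a real-analytic mapping $F$. Then $K_1=\mathbb R^n$, and for odd $b\ge3$ the set*
$$K_b=\{u\in\ker F'(x^*):\ \langle F(x^*+tu),u\rangle=O(t^b)\}$$
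*is a subspace. For odd $b\ge1$ put $E_b=K_b\cap K_{b+2}^\perp$, so that*
$$\mathbb R^n=E_1\oplus E_3\oplus E_5\oplus\cdots\oplus K_\infty$$
*is an orthogonal decomposition.*

(a) *Every nonterminating admissible sequence with limit $x^*$ has an odd index $b$, and all its limiting directions lie in $E_b$. At most $n$ indices occur, and every sublinear rate is one of $k^{-1/2},k^{-1/4},k^{-1/6},\dots$*

(b) *Let $T$ be a continuous self-map of a ball about $x^*$ whose orbits are admissible with common $\sigma,\underline\eta,\bar\eta$. Let $b\ge3$ be odd. For every sufficiently small $u\in E_b\setminus\{0\}$ there is $v\in K_{b+2}$, with $\|v\|\le\|u\|$, such that*
$$\|T^k(x^*+u+v)-x^*\|\asymp k^{-1/(b-1)}.$$

*Proof.* Everything except (b) follows from Proposition 2 and Theorem 1. Take $x^*=0$, let $V=K_{b+2}$, and let $\Pi$ be the orthogonal projection onto $V$. If $V=\{0\}$, then $S=\{0\}$, and (b) follows from Lemma 6 and Theorem 1. Assume $V\ne\{0\}$, and put
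$$O=\{x:\|\Pi x\|>\|x\|/2\}.$$

We claim that there is $r_1>0$ such that, for admissible sequences,
$$x^i\in O,\ \|x^i\|\le r_1\quad\Longrightarrow\quad\langle\Pi x^k,\Pi x^{k+1}\rangle>0\ \text{ for all }k\ge i.\tag{15}$$
Let $r=\|x^i\|$ and $N=\lceil r^{-b}\rceil$. Apply Lemma 5(c), with $b'=b+1$, to the vectors $\pm\Lambda e_l$, where $\{e_l\}$ is an orthonormal basis of $V$. Squaring the resulting inequalities gives
$$|\langle x^k-x^i,e_l\rangle|\le r/(2\Lambda)+o(r)\qquad(i\le k\le i+2N).$$
Fix $\Lambda$ large and then $r_1$ small, so that $\|\Pi(x^k-x^i)\|\le r/8$ on this block of indices. The vectors $\Pi x^k$ in the block then have positive inner products with each other, and $\|x^k\|\ge3r/8$.

By (7), some $j\in[i+N,i+2N]$ has $\|G(x^j)\|\le c\|x^j\|^{b+1}$. Since $\Sigma_{b+1}\subset V$, Lemma 5(a) gives $x^j\in O$ if $r_1$ is small enough. Repeating the argument from $j$ proves (15).

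Fix a small $u\in E_b\setminus\{0\}$. On $B=\{v\in V:\|v\|\le\|u\|\}$ define $f_k(v)=\Pi T^k(u+v)$. Then $f_0$ is the identity, and $u+\partial B\subset O$, where the boundary is taken in $V$. By (15), the linear homotopy from $f_k$ to $f_{k+1}$ has no zero on $\partial B$. So every $f_k$ has Brouwer degree one, and hence has a zero in $B$.

By (15) again, the orbit corresponding to a zero of $f_k$ avoids $O$ up to time $k$. The sets of $v\in B$ whose orbits avoid $O$ up to time $k$ are thus nonempty, compact and nested. Choose $v$ in their intersection.

The limit of the orbit of $u+v$ lies in $S\subset V$ and outside $O$, so it is $0$. Since $u+v\in K_b$, Lemma 6 shows that the orbit does not terminate and has index at least $b$. Its limiting directions lie outside $O$, hence outside $V$. So its index is $b$, and Theorem 1(c) applies. ∎

The following examples show that the conclusions are sharp and that the hypotheses are needed.

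**Example 1 (all $2n$ indices occur).** Take distinct rationals $b_1,\dots,b_{2n}>1$ and
$$F_i(x)=\max\{x_i,0\}^{b_i}-\max\{-x_i,0\}^{b_{n+i}}.$$
Each coordinate half-axis is invariant under $J$. On the $j$-th half-axis the norms satisfy $r_k=r_{k+1}+r_{k+1}^{b_j}$, so the index is $b_j$. Thus $2n$ cannot be lowered, and every positive rational order occurs.

**Example 2 (there need not be an asymptotic constant).** On $\mathbb R^2$ let
$$F(x)=\|x\|^2(10x+Bx),\qquad B=\begin{pmatrix}0&-1\\1&1\end{pmatrix}.$$
Since $\|B\|\le2$, the symmetric part of $F'(x)$ is at least $4\|x\|^2I$. In polar coordinates $(r_k,\theta_k)$, a nonzero orbit of $J$ satisfies
$$r_{k+1}^{-2}-r_k^{-2}=20+2\sin^2\theta_k+o(1),\qquad\theta_k-\theta_{k+1}\asymp r_k^2\asymp1/k.$$
For some $c>0$, there are therefore arbitrarily late blocks $[k,(1+c)k]$ on which $\sin^2\theta\le1/4$, and others on which $\sin^2\theta\ge3/4$. Hence $\sqrt k\,r_k$ has no limit.

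**Example 3 (monotonicity is needed).** On $\mathbb C=\mathbb R^2$, the polynomial map $F(x)=i|x|^2x$ satisfies $\langle F(x),x\rangle=0$ and $|F(x)|=|x|^3$. It is pseudomonotone with respect to its solution, but not monotone. For the extragradient method with constant stepsize $\eta$, the numbers $t_k=|x^k|^2$ satisfy
$$t_{k+1}=t_k\big(1-\eta^2t_k^2+O(t_k^4)\big).$$
From small nonzero starting points, $|x^k|\asymp k^{-1/4}$. Here (4) is exact, and the order $k^{-1/2}$ of Theorem 1 fails.

**Example 4 (subanalyticity is needed).** Let $F(x)=x^3/\log(1/|x|)$ near $0\in\mathbb R$. Along a positive orbit of $J$, the increments of $x^{-2}\log(1/x)$ tend to $2$. Thus $x^k\asymp(\log k/k)^{1/2}$.

## 5. Applications to specific algorithms

In Sections 5.1 and 5.2, $A=F+N_C$ satisfies the standing assumptions, and the stepsizes are bounded above and away from zero. The verifications of (1) and (2) are standard; see [15,19,20].

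### 5.1. Extragradient and hybrid inexact proximal methods

Let $y^k\in C$ and $x^{k+1}=P_C[x^k-\eta_kF(y^k)]$. Then $v^k=F(y^k)+n^k$ with $n^k\in N_C(x^{k+1})$. By monotonicity, (1) holds with $\varepsilon_k=\langle n^k,x^{k+1}-y^k\rangle\ge0$.

For the extragradient method, $y^k=P_C[x^k-\eta_kF(x^k)]$, and the projection inequality gives
$$\|x^{k+1}-y^k\|^2+2\eta_k\varepsilon_k\le\eta_k^2\|F(x^k)-F(y^k)\|^2.$$
So Theorem 1 applies if $F$ is $L$-Lipschitz and $\eta_k\le\sigma/L$. With a constant stepsize the iteration map is continuous, as Theorem 2(b) requires.

For a constant stepsize $\eta<1/L$ and $x^0\in C$, the quantity $\operatorname{dist}(0,A(x^k))$ is nonincreasing [6]. It lies between $\|G(x^k)\|$ and $cs_{k-1}$. By (13) and (14), when $b>1$ the natural residual of the last iterate also has exact order $k^{-b/(b-1)}$.

In the hybrid method of [20] (see [18, Section 4.5]), the left side of (2) equals twice the regularized gap function of the proximal subproblem at $y^k$. The acceptance test of that method is therefore of the form (2), and no Lipschitz assumption is needed.

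### 5.2. Infeasible projection-type methods

Consider the method of [21] with identity scaling matrix and $L$-Lipschitz $F$. Given $\theta\in(0,2)$ and $\rho\in(0,1)$, it computes
$$y=P_C[x-\lambda F(x)],\qquad d=x-y-\lambda F(x)+\lambda F(y),\qquad x^+=x-\gamma d,$$
where $\gamma=\theta(1-\rho)\|x-y\|^2/\|d\|^2$. The stepsize $\lambda$ is chosen so that $\langle d,x-y\rangle\ge(1-\rho)\|x-y\|^2$.

We have $d/\lambda\in A(y)$ and $(1-\rho)\|x-y\|\le\|d\|\le(1+\lambda L)\|x-y\|$. Hence
$$\|x^+-y\|^2\le\Big(1-\frac{\theta(2-\theta)(1-\rho)^2}{(1+\lambda L)^2}\Big)\|x-y\|^2.$$
Conditions (1) and (2) hold with $\varepsilon_k=0$ and $\eta_k=\gamma\lambda$, which is bounded above and away from zero.

### 5.3. Proximal point and splitting methods

An averaged map $T:\mathbb R^n\to\mathbb R^n$ can be written as $I-\eta G$, with $G$ firmly nonexpansive and $\eta\in(0,2)$. By Minty's theorem, $I-G$ is the resolvent of a maximal monotone operator $A$. The graphs of $A$ and $T$ are linearly isomorphic. Orbits of $T$ are admissible with $y^k=J(x^k)$, $\varepsilon_k=0$ and $\sigma=|1-\eta|$.

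Thus Theorem 1 covers every averaged map with subanalytic graph and a fixed point. Since $\|G(x^k)\|$ is nonincreasing here, the residual estimate holds for the last iterate. For semialgebraic data, this includes the relaxed proximal point method, the governing sequence of Douglas–Rachford splitting, and cyclic projections onto intersecting closed convex sets.

## 6. Concluding remarks

For subanalytic monotone problems, the directional error bound determines the order of every sublinearly convergent admissible sequence. Within this class of algorithms, the choice of method, stepsizes and relative errors can only select among at most $2n$ indices at a given solution. For analytic equations, all methods of the class with a continuous iteration map have the same list of sublinear rates, and the list can be read from the Taylor series.

Our constants are not explicit. Outside the setting of Theorem 2, we have shown that the largest value of $\beta$ is realized when the solution is unique and that value exceeds one, but we have not determined which other values are. Methods whose effective stepsizes need not be bounded above and away from zero, such as the separation-projection method in [18, Section 4.4], are not covered.

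## References

1. H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.
2. H.H. Bauschke, M.N. Dao, D. Noll, and H.M. Phan. Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study. *Journal of Convex Analysis*, 23:237–261, 2016.
3. Ph. Bénilan and M.G. Crandall. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, pages 23–39. Johns Hopkins University Press, 1981.
4. E. Bierstone and P.D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.
5. J.M. Borwein, G. Li, and M.K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM Journal on Optimization*, 27:1–33, 2017.
6. Y. Cai, A. Oikonomou, and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.
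7. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84:497–540, 1996.
8. Z. Jia, Y. Shehu, and Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.
9. Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *Journal of the Mathematical Society of Japan*, 27:640–665, 1975.
10. K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 152:763–792, 2000.
11. G. Li and B.S. Mordukhovich. Hölder metric subregularity with applications to proximal point method. *SIAM Journal on Optimization*, 22:1655–1684, 2012.
12. T. Liu and B.F. Lourenço. Concrete convergence rates for common fixed point problems under Karamata regularity. arXiv:2407.13234, 2024.
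13. Z.-Q. Luo. New error bounds and their applications to convergence analysis of iterative algorithms. *Mathematical Programming*, 88:341–355, 2000.
14. C. Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68:79–94, 1994.
15. R.D.C. Monteiro and B.F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20:2755–2787, 2010.
16. H. Ochiai, Y. Sekiguchi, and H. Waki. Exact convergence rates of alternating projections for nontransversal intersections. *Japan Journal of Industrial and Applied Mathematics*, 41, 2024.
17. H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana University Mathematics Journal*, 40:1267–1275, 1991.
18. M.V. Solodov. Convergence rate analysis of iterative algorithms for solving variational inequality problems. *Mathematical Programming*, 96:513–528, 2003.
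19. M.V. Solodov and B.F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.
20. M.V. Solodov and B.F. Svaiter. Error bounds for proximal point subproblems and associated inexact proximal point algorithms. *Mathematical Programming*, 88:371–389, 2000.
21. M.V. Solodov and P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM Journal on Control and Optimization*, 34:1814–1830, 1996.
22. P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60:237–252, 1995.
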